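# ZoomSplit: Exact CART Splits Cost $n^{5/6}$ on Indexed, Smooth Regression Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit methods such as MABSplit find the best split of a tree node from few rows, provided that thresholds are binned and the best candidate is well separated. We determine what happens when every threshold is a candidate, as in CART. In our model, features are indexed in advance and labels are read on demand.

Our algorithm, ZoomSplit, returns the exact least-squares split with high probability on every dataset with bounded labels. Consider a smooth regression model with Gaussian noise, fixed dimension and depth, and unique nondegenerate population splits. There ZoomSplit finds all splits of the tree in expected time $\tilde O(n^{5/6})$. We prove that every algorithm that is correct on all bounded label vectors must read $\tilde\Omega(n^{5/6})$ labels in expectation, and we match the tail of the cost distribution up to logarithms.

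A second algorithm is nearly instance optimal in labels read, for arbitrary features and Gaussian-perturbed labels. On all but a polynomially small fraction of perturbations, it matches any given correct algorithm up to the depth, the squared range-to-noise ratio and logarithms. This comparison needs either a constant-factor slack in the label range or a further factor of the number of features.

## 1 Introduction

A regression tree is grown by repeatedly choosing the feature and threshold that most reduce the squared error [2]. With $n$ rows and $m$ sorted features, the standard scan takes $\Theta(mn)$ time at a node.

Tiwari et al. [1] treat feature-threshold pairs as the arms of a bandit. Their algorithm, MABSplit, returns the same split as the scan, at a cost logarithmic in $n$ when the gaps between arms stay bounded away from zero. They ask for a bound that depends on the data distribution and not on the dataset size.

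Binning is essential to such a guarantee. In CART, neighboring thresholds differ by one row, so the gaps shrink as $n$ grows. Changing one label can move the best split, and we show that uniform row sampling therefore needs $\Omega(n)$ labels. This leaves a basic question: can the split that CART actually chooses be found in sublinear time, and at what cost?

We answer it for features that have been indexed without seeing the labels. This setting arises when one feature table serves many targets, or when targets are expensive to evaluate. Our results are as follows.

1. **An exact algorithm.** ZoomSplit is correct with high probability for all labels in a known range. Its running time depends on the gap *per unit distance* between thresholds (Theorem 1).
2. **A sharp complexity law.** In smooth Gaussian regression of fixed dimension and depth, with unique nondegenerate population splits, the optimal probability of needing more than $q$ labels is $\tilde\Theta(\min\{1,n^{1/3}/\sqrt q\})$ for $q$ up to nearly $n$. The typical cost is $n^{2/3}$ and the expected cost is $n^{5/6}$, up to logarithms (Theorem 2).
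3. **Instance optimality.** For arbitrary features and Gaussian-perturbed labels, a variant competes with any correct algorithm on almost every individual dataset, up to the factors in Theorem 3. The competitor may know the unperturbed labels.

The intuition for the exponents is short. Noise leaves the best threshold uncertain within a window of about $n^{2/3}$ rows, which can all be read. The winner inside the window also depends on the two child means, and it changes whenever their midpoint moves by about $n^{-1/3}$. A sample of $q$ labels locates that midpoint to within $q^{-1/2}$. The winner thus remains undecided with probability about $n^{1/3}/\sqrt q$, and summing over $q\le n$ gives $n^{5/6}$.

### 1.1 Related work

**Accelerated node splitting:** Hoeffding trees [3] and MABSplit [1] sample rows without regard to their feature values. Feature pruning [4, 5] returns the exact stump, but evaluates the winning feature in full. CLOUDS [6] and BOAT [7] narrow the search to promising intervals, as we do, and still pass over all rows. Recent streaming [8, 9] and active learning [10] algorithms obtain sublinear bounds for approximate splits. We know of no earlier tight sublinear bound on the labels needed for the exact unbinned split.

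**Pure exploration:** Sampling where the surviving hypotheses disagree is the idea of agnostic active learning [11]. Our second algorithm adapts elimination with optimal designs [12, 13]. The matching lower bounds we know in that literature assume that repeated queries return fresh noise. Here each label is fixed, and the answer depends on the realized noise. We handle this by conditioning on one run of the competitor and applying the classical change of measure [14] to a second run. Perturbing an arbitrary input follows smoothed analysis [15].

**Cube-root asymptotics:** The $n^{-1/3}$ fluctuation of split points is known [16, 17, 18], and Lemma 3 is a version of it. An $n^{2/3}$ subproblem also appears in preprocessing for quantile regression [19], which reads all the data. The statistic in Lemma 4 is the spacing between the first two lasso knots, studied in [20]. Related bounds on near-ties of empirical minimizers appear in [21].

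## 2 Preliminaries

Consider a node with $n\ge2$ rows, sorted by feature $f$. A rank $k$ is *admissible* if the $k$-th and $(k+1)$-th feature values differ. Put $\tau_k=\log\frac{k}{n-k}$ and define

$$
h_{f,k}=\begin{cases}e^{-\tau_k/2}/\sqrt n&\text{on the first }k\text{ rows},\\ -e^{\tau_k/2}/\sqrt n&\text{on the other rows of the node},\end{cases}
$$

with zeros outside the node. This vector has unit length and sums to zero. The split reduces the sum of squared errors by $\langle y,h_{f,k}\rangle^2$, which for binary labels is proportional to the Gini gain. A direct calculation gives

$$\langle h_{f,k},h_{f,l}\rangle=e^{-|\tau_k-\tau_l|/2}.\tag{1}$$

The *candidates* are $\pm h_{f,k}$ for admissible $k$. The *exact split* $\hat h$ maximizes the score $\langle y,h\rangle$, with a fixed rule for ties. Its sign records which child has the larger mean. The *gap* of $h$ is $\langle y,\hat h-h\rangle$.

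The tree $T(y)$ is obtained by splitting recursively until depth $D$, or until a node has no candidate. Our task is to output its splits. We do not compute the exact leaf means, which depend on every label.

An algorithm is *valid for range $B$* if it is correct with probability at least $2/3$ for every $y\in[-B,B]^n$. We write $\mathrm{cost}_{\mathcal A}(y)$ for the expected number of distinct labels that $\mathcal A$ reads on input $y$.

The *index* returns a node's size, its row of a given rank, and the admissible ranks nearest a given rank. At the root, sorted columns suffice. For fixed $m$, a range tree [22] and binary search answer these queries at every node in polylogarithmic time, after $\tilde O(n)$ preprocessing of the features.

Arithmetic has unit cost. The notation $\tilde O$ hides polylogarithmic factors, and $c,C$ are positive constants that may change between uses.

**Proposition 1.** *Suppose that each feature has distinct values and $\|y\|_\infty<B$. An algorithm that is valid for range $B$ and reads rows in uniformly random order reads more than $n/6$ labels with probability at least $1/6$, whatever its stopping rule.*

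## 3 ZoomSplit

Two candidates with the same feature and sign, at ranks $k$ and $l$, have distance $\min\{1,|\tau_k-\tau_l|\}$. All other pairs have distance $1$. ZoomSplit maintains a set $\mathcal S$ of diameter at most $w$ and estimates score differences in $\mathcal S$ to within $\varepsilon w$. The sample size needed for this does not depend on $w$.

> **Algorithm 1: ZoomSplit$(B,\delta)$**
>
> Set $\mathcal S$ to all candidates, $w\leftarrow1$, $\varepsilon\leftarrow B\sqrt n$ and $L\leftarrow\log(mn/\delta)$. While $|\mathcal S|>1$:
>
> 1. Set $M\leftarrow\lceil CB^2nL/\varepsilon^2\rceil$. If $M\ge n$, scan the features still in $\mathcal S$ and return the best candidate.
> 2. Compute score estimates $\hat Z_h$ from fresh samples (Section 3.1).
> 3. Call $h\in\mathcal S$ a survivor if $\hat Z_h\ge\max_{\mathcal S}\hat Z-\varepsilon w$. For each feature and sign, keep the candidates from its first survivor to its last.
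> 4. If $\mathcal S$ has diameter at most $w/2$, halve $w$. Otherwise halve $\varepsilon$.
>
> Return the remaining candidate.

### 3.1 Point estimates and confidence intervals

A *window* is an interval of ranks $[k_0,k_1]$ for one feature and sign, with $\tau_{k_1}-\tau_{k_0}\le w$. If $w<1$, one window covers $\mathcal S$. If $w=1$, we partition $\mathcal S$ into $O(\log n)$ windows per feature.

A window divides the rows into segments $[1,k_0]$, $(k_0,k_1]$ and $(k_1,n]$. From each nonempty segment $J$, draw $M$ rows uniformly with replacement. Starting from $\hat y=0$, add $|J|y_i/M$ to $\hat y_i$ for each draw $i$. For $h$ in the window, set $\hat Z_h=\langle\hat y,h\rangle$.

**Lemma 1.** *If $\|y\|_\infty\le B$, then with probability at least $1-\delta$, in every iteration and for all $h,h'\in\mathcal S$,*

$$|\hat Z_h-\hat Z_{h'}-\langle y,h-h'\rangle|\le\varepsilon w.$$

### 3.2 Algorithmic details and a label-efficient variant

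Step 3 does not enumerate thresholds. Between consecutive sampled ranks, $\hat Z$ has the form $ae^{-\tau/2}-be^{\tau/2}$, so it consists of at most two monotone pieces. Binary search on these pieces finds the maximum and the extreme survivors. An iteration therefore takes $\tilde O(M)$ operations per remaining feature.

ZoomSplit ignores similarities between different features. The variant below exploits them, at the price of solving convex programs. For $p\in[0,1]^n$, write $|p|=\sum_ip_i$ and $\|b\|_{1/p}^2=\sum_ib_i^2/p_i$, with $0/0=0$. Define the seminorm

$$\omega_p(v)=\min\Big\{\max\big(\|a\|_1,\|b\|_{1/p}\big):\ a_i+b_i=(1-p_i)v_i\text{ for all }i\Big\}.$$

The part $b$ will be estimated by sampling, and the part $a$ will be ignored. Each constraint $\omega_p(v)\le\varepsilon$ is convex in $p$.

To estimate $\langle y,v\rangle$, read each row independently with probability $\min\{1,8p_i\}$ and compute

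$$\sum_{p_i\ge1/8}v_iy_i+\sum_{p_i<1/8,\ i\text{ read}}\frac{b_iy_i}{8p_i(1-p_i)}.\tag{2}$$

Now let $n$ be the size of the whole dataset, and put $N=2mnD$.

> **Algorithm 2: DesignSplit$(B)$, run at each node**
>
> Start with all candidates active. For $j=0,\dots,\lceil\frac52\log_2n\rceil$, with $\varepsilon_j=2^{1-j}B\sqrt n$:
>
> 1. Minimize $|p|$ subject to $\omega_p(h-h')\le\varepsilon_j/(16B)$ for all active $h,h'$.
> 2. Draw $C\log N$ samples as in (2), shared by all pairs. Estimate each difference by the median.
> 3. Discard $h$ if some active $h'$ is estimated to beat it by more than $\varepsilon_j/4$.
>
> Return the best remaining candidate. The last stage reveals all remaining differences exactly (Appendix A.4).

## 4 Analysis of the Algorithm

Define the *margin* of a node by

$$\mu=\min_{h\ne\hat h}\frac{\langle y,\hat h-h\rangle}{\mathrm{dist}(\hat h,h)}.$$

For the feature used by $\hat h$, put $\Delta_f=\mu$. For any other feature, let $\Delta_f$ be the smallest gap among its candidates. In both cases $\Delta_f\ge\mu$.

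**Theorem 1.** *For every dataset with $\|y\|_\infty\le B$, with probability at least $1-\delta$, ZoomSplit returns the exact split using*

$$\tilde O\Big(m+\sum_f\min\Big\{n,\frac{B^2n}{\Delta_f^2}\Big\}\Big)$$

*arithmetic operations, index queries and label reads. It never uses more than $\tilde O(mn)$.*

We next evaluate this bound in a statistical model. Let the $x_i$ be i.i.d. with a positive $C^1$ density on $[0,1]^m$. Let $y_i=\varphi(x_i)+\xi_i$, where $\varphi$ is $C^1$ and the $\xi_i$ are independent standard Gaussians, independent of the features. For a box $E$, put $\Gamma(E)=\big(\Pr(x\in E),\,\mathbb E[\varphi(x)1_E(x)]\big)$. The population score of a split of the box $A$ is

$$\psi(A,f,t)=\Psi\big(\Gamma(A\cap\{x_f\le t\}),\Gamma(A)\big),\qquad\Psi\big((a,b),(a',b')\big)=\frac{b-ab'/a'}{\sqrt{a(a'-a)/a'}}.$$

The model is *regular to depth $D$* if, at each internal node of the depth-$D$ population tree, $|\psi|$ has a unique maximizer $(f^*,t^*)$ and a negative second derivative in $t$ there. For example, take uniform features and a linear $\varphi$ with nonzero coefficients. This model is regular to every depth if no two coefficients have an absolute ratio that is an integer power of two.

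**Theorem 2.** *Fix $m$, $D$ and a model that is regular to depth $D$. Let $B=C_1\sqrt{\log n}$ for a sufficiently large constant $C_1$. For large $n$, the following hold, with probabilities over the data and the algorithm.*

*(a) Run ZoomSplit at every node with $\delta=n^{-2}$. It outputs $T(y)$ with probability $1-O(n^{-2})$, and its running time after indexing satisfies*

$$\Pr(\mathrm{time}>q)\le\tilde O\big(n^{1/3}/\sqrt q\big)\quad\text{for all }q\ge1.$$

*(b) Every algorithm for the root split that is valid for range $B$ satisfies*

$$\Pr(\text{labels read}>q)\ge c\min\Big\{1,\frac{n^{1/3}}{\sqrt{q\log n}}\Big\}\quad\text{for }1\le q\le\frac{cn}{\log^2n},$$

*even if it knows the model and all the features.*

*In particular, the optimal expected time and the optimal expected number of labels are both $\tilde\Theta(n^{5/6})$.*

The lower bound holds for every regular model. Without binning, none of these distributions admits a bound independent of the dataset size.

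Our last theorem drops all assumptions on the features and on the shape of the regression function.

**Theorem 3.** *DesignSplit$(B)$ outputs $T(y)$ with probability at least $1-1/N$ whenever $\|y\|_\infty\le B$.*

*Moreover, let the features and the depth be arbitrary, and let $y\sim\mathcal N(\eta,I)$. Assume $\|\eta\|_\infty\le B/2$ and $B\ge C_0\sqrt{\log N}$, where $C_0$ is an absolute constant. Let $\mathcal A$ be any algorithm for $T(y)$ that is valid for range $100B$; it may depend on $\eta$. With probability at least $1-N^{-2}$ over $y$,*

$$\mathrm{cost}_{\mathrm{DesignSplit}(B)}(y)\le CDB^2\log^3N\,\big(1+\mathrm{cost}_{\mathcal A}(y)\big),$$

$$\mathrm{cost}_{\mathrm{DesignSplit}(100B)}(y)\le CmDB^2\log^4N\,\big(1+\mathrm{cost}_{\mathcal A}(y)\big).$$

The first bound is polylogarithmic in the number of features. The second compares two algorithms with the same promise on the labels. After rescaling, the theorem applies to any labels in $[-1,1]$ perturbed by Gaussian noise of standard deviation $\sigma$, with $B=O(1/\sigma+\sqrt{\log N})$.

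All proofs are in Appendix A.

## 5 Discussions and Conclusions

Exact splitting over all thresholds can be sublinear, provided that rows are sampled by their position relative to the candidate thresholds. In regular models, the expected cost is dominated by rare near-ties between thresholds of one feature.

The frequency of near-ties has a statistical meaning. Letting $s\to0$ in Lemma 4 shows that the density at zero of a normalized margin equals $\mathbb E\langle\xi,\hat h\rangle$, the selection bias of the winning score. Near-ties are therefore as common as the overfitting of the split search is large.

Two questions remain open here. One is the explicit exponent when the depth grows with $n$, a regime that Theorem 3 covers without evaluating the cost. The other is the analogue of Theorem 2 for binary labels, where lattice effects may create additional ties.

# Appendix

## A Proofs

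### A.1 Proposition 1, Lemma 1 and Theorem 1

**Proof of Proposition 1.** Let $i$ be the row next to the threshold on the side where $\hat h$ is negative. Obtain $y'$ by setting $y'_i=B$. Since $y'$ is not constant, its best score is positive.

Suppose that $\hat h$ were still optimal. The side not containing $i$ would then have the strictly larger mean. Row $i$ could not be alone on its side, and its label would be strictly closer to the other side's mean. Moving the threshold past $i$ would reduce the squared error, a contradiction.

Thus $y$ and $y'$ have different answers, and a valid algorithm must read row $i$ with probability at least $1/3$. That row is among the first $n/6$ with probability at most $1/6$. ∎

**Proof of Lemma 1.** There are $O(\log n)$ iterations. Distinct candidates have distance at least $1/n$, which limits the halvings of $w$, and $O(\log n)$ halvings of $\varepsilon$ force $M\ge n$.

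By Hoeffding's inequality and a union bound, with probability $1-\delta$ every prefix sum of $\hat y-y$ within every segment $J$ has magnitude at most $C|J|B\sqrt{L/M}$. If $v$ has at most three constant pieces on each segment, it follows that

$$|\langle\hat y-y,v\rangle|\le CB\sqrt{L/M}\sum_J|J|\max_J|v|.\tag{3}$$

Put $\nu_k=\sqrt{k(n-k)/n}=\sqrt n/(2\cosh(\tau_k/2))$. This is at most $\sqrt n$ and varies by at most a factor $e^{1/2}$ on a window. Also $dk/d\tau=\nu_k^2$ and $\|h_{f,k}\|_\infty\le1/\nu_k$. For a candidate in the window, or a difference of two, the middle segment therefore contributes $O(w\sqrt n)$ to the sum in (3).

On the first segment, a candidate contributes at most $k_0e^{-\tau_{k_0}/2}/\sqrt n=\nu_{k_0}$. A difference of two contributes at most $w\nu_{k_0}/2$. The last segment is symmetric.

Scores thus have error $O(B\sqrt{nL/M})$, and differences within a window have error $O(wB\sqrt{nL/M})$. By the choice of $M$, the first bound proves the lemma when $w=1$, and the second when $w<1$. ∎

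**Proof of Theorem 1.** On the event of Lemma 1, every maximizer survives, and every survivor has gap at most $2\varepsilon w$. This proves correctness.

If $\varepsilon\le\mu/8$, all survivors are within distance $w/4$ of $\hat h$, so $w$ is halved. Since $\mu\le2B\sqrt n$, we always have $\varepsilon\ge\mu/16$. Any other feature $f$ that is present after the first iteration had a survivor in the previous one, so $\Delta_f\le4\varepsilon$. This inequality also holds in the first iteration.

Hence $M=O(LB^2n/\Delta_f^2)$ while $f$ is present. Each of the $O(\log n)$ iterations, including a final scan, costs $\tilde O(\min\{n,M\})$ for that feature. ∎

### A.2 Extracting a certificate from any valid algorithm

For a tree $T$, let $V_T$ consist of the vectors $\hat h-h$, where $\hat h$ is the split at an internal node and $h$ is a candidate there. Then $|V_T|\le N$. Call $p$ a *$B$-certificate* for $y$ if

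$$\omega_p(v)\le\frac{\langle y,v\rangle}{32B}\quad\text{for all }v\in V_{T(y)}.$$

Write $\rho_{\mathcal X}=\sum_{i\in\mathcal X}p_i$ for an internal node $\mathcal X$. If $v$ is supported on $\mathcal X$, Cauchy–Schwarz gives $\|(1-p)v\|_1\le(1+\sqrt{\rho_{\mathcal X}})\,\omega_p(v)$.

When $\|y\|_\infty\le B$, a certificate has $\rho_{\mathcal X}\ge1/2$. Otherwise $v=2\hat h$ would give $\|v\|_1/2\le2\omega_p(v)\le\|v\|_1/16$. Consequently,

$$\|(1-p)v\|_1\le3\sqrt{\rho_{\mathcal X}}\;\omega_p(v).\tag{4}$$

Let $q_{\mathcal A}(y)$ be the least integer $q\ge1$ such that, on input $y$, the algorithm $\mathcal A$ reads more than $q$ labels with probability at most $1/10$. By Markov's inequality, $q_{\mathcal A}(y)\le1+10\,\mathrm{cost}_{\mathcal A}(y)$.

**Lemma 2.** *Under the assumptions of Theorem 3, with probability at least $1-N^{-2}$, we have $\|y\|_\infty\le B$ and $y$ has a $B$-certificate with $|p|\le CB^2\log N\cdot q_{\mathcal A}(y)$.*

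*Proof.* Write $y=\eta+\xi$, and let $\Phi$ be the standard normal distribution function. Define $\theta,z,\delta_1,\delta_0$ by

$$\theta=N^{-5},\qquad\Phi(-z)=\theta^2/100,\qquad\delta_1=\Phi(-2z),\qquad\delta_0=\theta\delta_1.$$

Then $\log(1/\delta_0)=O(\log N)$. Choose $C_0$ so that $\Pr(\|\xi\|_\infty>B/2)\le\delta_0$.

Fix a power of two $q\le2n$. Let $\mathcal A_q$ run $O(\log N)$ copies of $\mathcal A$, stopping any copy that tries to read more than $q$ labels. It outputs an answer returned by more than half of the copies, or $\bot$ if there is none. It reads at most $Q=O(q\log N)$ labels.

On any input in range $100B$, this algorithm outputs a wrong tree with probability at most $\delta_0$. If also $q_{\mathcal A}(y)\le q$, it outputs $T(y)$ with probability at least $1-\delta_0$, because $2/3-1/10>1/2$.

*The first run.* Run $\mathcal A_q$ twice on $y$, with independent coins. Let $\Pi$ be the first transcript, with read set $R$ and output $T$. Given $\Pi$, the labels outside $R$ keep their original independent Gaussian laws. Call $\Pi$ *good* if $T\ne\bot$ and

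1. $|y_i|\le B$ for all $i\in R$;
2. $\Pr(T(y)\ne T\mid\Pi)\le\delta_1$;
3. $\Pr(\text{the second run outputs }T\mid\Pi)\ge\theta$.

By Markov's inequality, the probability that $T\ne\bot$ and condition 2 fails is at most $2\delta_0/\delta_1=2\theta$. The probability that the runs agree and condition 3 fails is at most $\theta$. So, outside an event of probability $3\theta+3\delta_0$, we have $\|y\|_\infty\le B$, and $q_{\mathcal A}(y)\le q$ implies that $\Pi$ is good.

Fix a good $\Pi$, and write $P$ for the conditional law. For $v\in V_T$, the variable $\langle y,v\rangle$ is Gaussian with some mean $g_v$ and standard deviation $\sigma_v=\|v_{R^c}\|_2$. It is nonnegative whenever $T(y)=T$, so condition 2 gives $g_v\ge2z\sigma_v$. With $P$-probability at least $1-\delta_1-N\Phi(-z)$, therefore,

$$T(y)=T\quad\text{and}\quad\langle y,v\rangle\ge g_v/2\text{ for all }v\in V_T.\tag{5}$$

*The second run.* For $i\notin R$, let $\pi_i$ be the $P$-probability that the second run reads $i$, given that it outputs $T$. Then $\sum_i\pi_i\le Q$. Take any $u$ supported on $R^c$ with

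$$\|u\|_\infty\le96B,\qquad\sum_i\pi_iu_i^2\le\tfrac12.\tag{6}$$

Let $P_u$ be the law obtained from $P$ by lowering the means by $u$. Let $\mathcal E$ be the event that the second run outputs $T$ and $\sum_{i\text{ read}}u_i^2\le1$. By Markov's inequality, $P(\mathcal E)\ge\theta/2$.

On the second transcript,

$$\frac{dP}{dP_u}=\exp\Big(\sum_{i\text{ read}}(u_i\xi_i-u_i^2/2)\Big)\exp\Big(\sum_{i\text{ read}}u_i^2\Big).$$

The first factor has $P$-mean one, and the second is at most $e$ on $\mathcal E$. Cauchy–Schwarz gives $P_u(\mathcal E)\ge P(\mathcal E)^2/e\ge\theta^2/11$.

Under $P_u$, the labels are in range $100B$ except with probability $\delta_0$. Since wrong outputs are rare,

$$P_u(T(y)=T)\ge\theta^2/11-2\delta_0>\Phi(-z).$$

For each $v\in V_T$, this forces $g_v-\langle u,v\rangle\ge-z\sigma_v$. Hence $\langle u,v\rangle\le3g_v/2$.

*Duality.* The two sets in (6) are convex and contain the origin in their interiors. The support function of their intersection is thus the infimal convolution of their support functions, and the infimum is attained. So $v_{R^c}=a+b$ with

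$$96B\|a\|_1+2^{-1/2}\|b\|_{1/\pi}\le3g_v/2.$$

Set $p_i=1$ on $R$, and $p_i=\min\{1,2(96B)^2\pi_i\}$ elsewhere. The decomposition $(1-p)v=(1-p)a+(1-p)b$ gives $\omega_p(v)\le g_v/(64B)$. On the event (5), $p$ is a certificate, and $|p|\le CB^2Q$.

The total failure probability for this $q$ is at most $4\theta$. A union bound over the powers of two completes the proof. ∎

### A.3 Proof of Theorem 2

Constants here may depend on the model, $m$ and $D$. Put $L=\log n$, $W=(L/n)^{1/3}$ and $\eta_i=\varphi(x_i)$. For a label vector $y'$, let $\hat\Gamma(E)=n^{-1}\sum_{x_i\in E}(1,y'_i)$. Replacing $\Gamma$ by $\hat\Gamma$ in $\psi$ gives the empirical score divided by $\sqrt n$.

We use two events, each required to hold for all boxes $E$:

- $\Omega_X$: for the labels $\eta$, we have $|\hat\Gamma(E)-\Gamma(E)|\le C(\sqrt{\Pr(E)L/n}+L/n)$.
- $\Omega_\xi$: we have $|\sum_{x_i\in E}\xi_i|\le C\sqrt{L\,\#\{i:x_i\in E\}}$.

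The first has probability at least $1-n^{-2}$. To see this, apply Bernstein's inequality to boxes with endpoints on a grid of mesh $1/n$. Any other box differs from one of these within $2m$ grid slabs, each containing $O(L)$ points. Given the features, the second event has probability at least $1-n^{-2}$, since boxes select at most $(n+1)^{2m}$ subsets of rows.

We condition on features in $\Omega_X$. Fix a small constant $r>0$. At a node corresponding to a population node, call a candidate *near* if it has the population feature and sign, and a threshold within $r$ of $t^*$. Call all other candidates *far*.

**Lemma 3 (localization).** *Fix $C'$. For large $n$, on $\Omega_\xi$, the following holds for every $e$ with $\|e\|_\infty\le C'n^{-1/3}$. The tree $T(\eta+\xi+e)$ uses the population features and signs, and its thresholds are within $CW$ of the population thresholds. At each node, far candidates have gap at least $c\sqrt n$, and near candidates have at least $cn$ rows on each side. The constants $r$ and $c$ do not depend on $C'$.*

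*Proof.* For these labels and every box $E$,

$$|\hat\Gamma(E)-\Gamma(E)|\le C\big(\sqrt{\Pr(E)L/n}+L/n+W\Pr(E)\big).\tag{7}$$

Use induction on depth. Suppose that the node's box $A$ has endpoints within $CW$ of its population box $A^*$.

Scores divided by $\sqrt n$ converge uniformly to $\pm\psi(A^*,\cdot,\cdot)$. For splits with both sides of mass bounded below, this follows from (7) and the continuity of $\Psi$. If one side has only $k$ rows, the score is $O(\sqrt k+\sqrt L)$, and the population score also tends to zero at the boundary. Uniqueness of the population maximizer gives the claim about far candidates. Positivity of the density gives the claim about side sizes.

Now take a near threshold $t$, put $w=|t-t^*|$, and assume by symmetry that the population sign is positive. Let $E$ be the slab of $A$ between $t$ and $t^*$. For small $r$, all relevant arguments lie in a convex set on which $\Psi$ has bounded first and second derivatives. Integrating its gradient along the empirical and population increments gives

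$$\Big|\frac{\langle\eta+\xi+e,h_t-h_{t^*}\rangle}{\sqrt n}-\psi(A,f^*,t)+\psi(A,f^*,t^*)\Big|\le C|\hat\Gamma(E)-\Gamma(E)|+Cw\sup_{E'}|\hat\Gamma(E')-\Gamma(E')|.\tag{8}$$

Locally, $\psi$ is $C^2$ in $t$ and in the endpoints of $A$. Regularity therefore gives $\psi(A,f^*,t)-\psi(A,f^*,t^*)\le CWw-cw^2$. The winning threshold scores at least as much as $t^*$, so

$$cw^2\le C\big(\sqrt{wW^3}+W^3+Ww\big).$$

This implies $w\le CW$ and completes the induction. ∎

#### The upper bound

Call a tree *local* if it has the features, signs and threshold accuracy in Lemma 3. There are at most $n^{2^D}$ local trees. For a local tree $T$, define

$$g_T=\sum_{\mathcal X}K^{D-\mathrm{depth}(\mathcal X)}\hat h_{\mathcal X},$$

where the sum is over internal nodes and $K$ is a large constant. We first show that adding $g_T$ to the labels raises the gap of every near candidate.

Let $h$ be a near candidate at $\mathcal X$ whose rank differs from that of $\hat h_{\mathcal X}$ by $k$. By (1), both $\langle\hat h_{\mathcal X},\hat h_{\mathcal X}-h\rangle$ and $\mathrm{dist}(\hat h_{\mathcal X},h)$ are of order $k/n$. The other nodes $\mathcal Y$ fall into two cases.

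- If $\mathcal Y$ is not a descendant of $\mathcal X$, then $\hat h_{\mathcal Y}$ is constant on $\mathcal X$. It is therefore orthogonal to $\hat h_{\mathcal X}-h$.
- If $\mathcal Y$ is a descendant, then $\hat h_{\mathcal X}-h$ is constant on all but at most $k$ rows of $\mathcal Y$. Since $\hat h_{\mathcal Y}$ sums to zero and all entries are $O(n^{-1/2})$, their inner product is $O(k/n)$.

For large $K$, independent of $C'$, it follows that

$$\langle g_T,\hat h_{\mathcal X}-h\rangle\ge\mathrm{dist}(\hat h_{\mathcal X},h).\tag{9}$$

Let $G_T$ be the set of label vectors whose tree is $T$ and whose far gaps are all at least $c\sqrt n$. Take $0<s\le n^{1/6}$. If $y-sg_T\in G_T$, then $T(y)=T$ and every margin is at least $s$. Indeed, (9) handles near candidates, and far gaps change by only $O(s)$. In particular, these events are disjoint for different $T$.

Let $g_*$ be the vector $g_T$ for the tree that uses the population thresholds. Corresponding cells of this tree and any local tree differ in $O(nW)$ rows. On those rows the split vectors have entries $O(n^{-1/2})$, and elsewhere they differ by $O(Wn^{-1/2})$. Thus $\|g_T-g_*\|_2^2\le CW$.

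Changing the Gaussian mean from $\eta-sg_T$ to $\eta-sg_*$ yields

$$\Pr(\text{all margins}\ge s)\ge\mathbb E\sum_{T\text{ local}}1\{\eta-sg_*+\xi\in G_T\}\,e^{-s\langle\xi,g_T-g_*\rangle-s^2\|g_T-g_*\|^2/2}.$$

Since $\|sg_*\|_\infty=O(n^{-1/3})$, Lemma 3 shows that one of the indicators equals one on $\Omega_\xi$. A union bound gives $|\langle\xi,g_T-g_*\rangle|\le C\sqrt{WL}$ for all local trees, except with probability $n^{-2}$. Hence

$$\Pr(\text{some margin}<s)\le Cs\sqrt{WL}+Cs^2W+O(n^{-2})=\tilde O(sn^{-1/6})+O(n^{-2}).$$

The labels are in range $B$ except with probability $n^{-2}$. When all margins are at least $s$, Theorem 1 bounds the total time by $\tilde O(n/s^2)$, except with probability $O(n^{-2})$. Choosing $s$ to make this bound equal to $q$ proves (a). If that choice exceeds $n^{1/6}$, the claim is trivial. The time never exceeds $\tilde O(n)$, so summing the tail gives expected time $\tilde O(n^{5/6})$.

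#### The lower bound

For a finite set of at least two distinct unit vectors, with maximizer $\hat h$, define

$$\lambda(y)=\min_{h\ne\hat h}\frac{\langle y,\hat h-h\rangle}{1-\langle\hat h,h\rangle}.$$

**Lemma 4 (law of the margin).** *Let $\xi$ be standard Gaussian, let $s\ge0$, and let $h_*$ maximize $\langle\eta,h\rangle$. Put $y'=\eta-sh_*+\xi$, and let $h'$ maximize $\langle y',h\rangle$. Then*

$$\Pr(\lambda(\eta+\xi)>s)=\mathbb E\,e^{-sY_s},\qquad Y_s=\langle y',h'-h_*\rangle+\langle\eta,h_*-h'\rangle.$$

*Both terms of $Y_s$ are nonnegative.*

*Proof.* The event $\{\hat h=h,\ \lambda>s\}$ says exactly that $h$ is the unique maximizer for $y-sh$. The density of $\mathcal N(\eta-sh,I)$ relative to $\mathcal N(\eta-sh_*,I)$, evaluated at $y'$, is

$$\exp\big(-s\langle\xi,h-h_*\rangle-s^2\|h-h_*\|^2/2\big).$$

For unit vectors, $\|h-h_*\|^2/2=-\langle h_*,h-h_*\rangle$. The exponent therefore equals $-s[\langle y',h-h_*\rangle+\langle\eta,h_*-h\rangle]$. Multiply by $1\{h'=h\}$, take expectations, and sum over $h$. ∎

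We apply this lemma to the distinct candidate vectors at the root. First we find a close competitor to $h_*$.

Let $U(t)=\hat\Gamma(E)-\Gamma(E)$ for the labels $\eta$ and the slab $E$ between $t$ and $t^*$. For a VC-subgraph class with envelope $F$, the expected supremum of the deviations of empirical means is at most $C\|F\|_{L^2}/\sqrt n$ [23, Theorem 2.14.1]. Here this gives

$$\mathbb E\sup_{|t-t^*|\le w}|U(t)|\le C\sqrt{w/n}.$$

Apply Markov's inequality at $w=2^jn^{-1/3}$ with level $C2^jn^{-2/3}$, and sum over $j\ge0$. With probability at least $3/4$ over the features,

$$|U(t)|\le C\big(n^{-2/3}+|t-t^*|n^{-1/3}\big)\quad\text{for all near }t.$$

Fix such features in $\Omega_X$. By Lemma 3 with $\xi=e=0$, the candidate $h_*$ is near. The population score falls by an amount of order $|t-t^*|^2$ on the near range. So (8) gives

$$\langle\eta,h_*-h_t\rangle\le Cn^{-1/6}\quad\text{for both }t=t^*\text{ and }t=t^*+n^{-1/3}.$$

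By (1) and $\Omega_X$, these two candidates are at Euclidean distance at least $2cn^{-1/6}$. One of them, say $h_1$, therefore has $\|h_1-h_*\|_2\ge cn^{-1/6}$. Now

$$Y_s\ge\langle y',h_1-h_*\rangle\ge\langle\xi,h_1-h_*\rangle-Cn^{-1/6}.$$

The right side exceeds $n^{-1/6}$ with probability bounded below by a positive constant. Lemma 4, averaged over the features, yields

$$\Pr(\lambda(y)\le s)\ge c\,sn^{-1/6}\qquad(0\le s\le n^{1/6}).\tag{10}$$

Next apply Lemma 2 at depth one, with $B_0=C_0\sqrt{\log(2mn)}$ in place of $B$. We take $C_1$ large enough that $B\ge100B_0$. Except with probability $O(n^{-2})$, Lemma 3 holds and $y$ has a $B_0$-certificate with $|p|\le CL^2q_{\mathcal A}(y)$.

Suppose also that $\lambda(y)\le s\le n^{1/6}$. Let $h$ attain the minimum, and put $v=\hat h-h$ and $d=1-\langle\hat h,h\rangle$. The gap of $h$ is at most $sd\le2n^{1/6}$, so $h$ is near.

Let $k$ and $l$ be the ranks of the two candidates. On the first $\min(k,l)\ge c_1n$ rows,

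$$|v_i|=\Big|\sqrt{1/k-1/n}-\sqrt{1/l-1/n}\Big|\ge c|k-l|n^{-3/2}\ge c'd/\sqrt n.$$

Either $|p|\ge c_1n/2$, or (4) gives

$$c\sqrt n\,d\le\|(1-p)v\|_1\le3\sqrt{|p|}\,\frac{sd}{32B_0}.$$

In both cases $|p|\ge c\min\{n,nL/s^2\}$. Therefore

$$q_{\mathcal A}(y)\ge c_2\min\{n/L^2,\ n/(s^2L)\}.$$

For $q<c_2n/L^2$, choose $s=\min\{n^{1/6},\sqrt{c_2n/(2qL)}\}$, which is at least $1$ for large $n$. By (10), $q_{\mathcal A}(y)>q$ with probability at least $csn^{-1/6}-O(n^{-2})$. On each such input, $\mathcal A$ reads more than $q$ labels with probability above $1/10$. This proves (b). Summing over $q$ gives expected cost $\Omega(n^{5/6}/\log^{3/2}n)$. ∎

### A.4 Proof of Theorem 3

*Correctness.* If $\|y\|_\infty\le B$, the estimator (2) has bias at most $2B\omega_p(v)$ and variance at most $B^2\omega_p(v)^2/2$. By Chebyshev's inequality, its error is at most $4B\omega_p(v)$ with probability at least $7/8$. After taking medians, all differences at all nodes and stages have error at most $\varepsilon_j/4$, except with probability $1/N$.

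On this event, every maximizer survives. By induction, all candidates active at stage $j$ have gap at most $\varepsilon_j$.

At a node of size $n'$, the entries of a candidate have the form $\pm\sqrt{1/k-1/n'}$. Every nonzero entry of a difference $v$ of candidates therefore has magnitude at least $1/(2n^2)$. At the last stage, $(1-p_i)|v_i|\le2\omega_p(v)\le1/(4n^2)$, so $p_i\ge1/2$ on the support of $v$. All these rows are read, and the remaining differences are known exactly.

*The first bound.* Let $p$ be the certificate from Lemma 2. Until the first estimation failure, any two active candidates satisfy

$$\omega_p(h-h')\le\omega_p(\hat h-h)+\omega_p(\hat h-h')\le\varepsilon_j/(16B).$$

The restriction of $p$ to the node $\mathcal X$ is thus feasible at every stage. The expected number of labels read there before any failure is $O(\rho_{\mathcal X}\log^2N)$.

Nodes at the same depth are disjoint, so $\sum_{\mathcal X}\rho_{\mathcal X}\le D|p|$. Failures add at most $n/N\le1$ to the expected cost. Lemma 2 gives the first bound.

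*The second bound.* We turn $p$ into a $100B$-certificate, separately at each node $\mathcal X$. Sort each of its two children by each feature. Let $r_{if}$ be the rank of row $i$ within its child, counted from the nearer end. With $\kappa=1200^2$, set

$$p'_i=\min\Big\{1,\sum_f\kappa\rho_{\mathcal X}/r_{if}\Big\}.$$

Then $|p'|=O(m\rho_{\mathcal X}\log n)$.

A vector $v=\hat h-h$ is constant on each of at most four parts of $\mathcal X$. Each part is an initial or final segment of one child, in the order of the feature used by $h$. Consider a part of size $\ell$ on which $|v_i|=\alpha$. Throughout this part, $p'_i\ge\min\{1,\kappa\rho_{\mathcal X}/\ell\}$.

If $\ell\le\kappa\rho_{\mathcal X}$, then $(1-p')v$ vanishes on the part. Otherwise $\ell\ge2\rho_{\mathcal X}$, and (4) gives $\alpha\ell/2\le3\sqrt{\rho_{\mathcal X}}\,\omega_p(v)$. The part then contributes at most

$$\frac{\alpha^2\ell^2}{\kappa\rho_{\mathcal X}}\le\frac{36\,\omega_p(v)^2}{\kappa}$$

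to $\|(1-p')v\|_{1/p'}^2$. Summing over the four parts gives $\omega_{p'}(v)\le\omega_p(v)/100$.

The argument for the first bound now applies to DesignSplit$(100B)$, with $p'$ in place of $p$. The cost grows by a factor $O(m\log n)$. ∎

## B Limitations

**Theoretical limitations.** Theorem 1 covers all bounded labels, including two-class Gini splitting. The cost bounds in Theorems 2 and 3 require Gaussian noise. The lower bounds apply to algorithms that remain correct on every label vector in the promised range. We do not treat entropy, multiclass criteria or bootstrap weights.

**Practical limitations.** Building the index takes near-linear time, so the savings matter when it is reused or when labels are costly. DesignSplit saves labels, and we make no sublinear claim about its running time. We have not optimized constants or run experiments.
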